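# OPTIMAL ERRORS AND ADMISSIBLE LINEAR OPERATORS FOR SPLIT PROBLEMS IN BANACH SPACES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a linear operator of norm at most one between uniformly convex and uniformly smooth real Banach spaces. We consider algorithms that use at most $N$ evaluations of nonexpansive mappings $T$ and $S$ to approximate a point $z\in F(T)$ with $Dz\in F(S)$, given that such a point lies in the unit ball. For deterministic and randomized algorithms alike, the optimal worst-case error tends to a constant $\Delta(D)$, which measures the failure of $D$ to commute with asymptotic centers. For a nonzero operator from a nonatomic $L^p$ space, $p\ne2$, into an $L^r$ space, this constant vanishes if and only if $r=p$ and $D$ preserves disjointness. In that case, a Halpern-type CQ iteration converges strongly, with residuals of order $n^{-1/\max\{2,p\}}$. If $D$ is a compact or Hilbert-valued operator on a nonatomic $L^p$ space, then $\Delta(D)=\omega_p\|D\|$ with an explicit constant; for example, $\omega_4=(4/27)^{1/4}$. The results are applied to split general systems of variational inequalities.

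**Keywords.** Asymptotic centers; Disjointness preserving operators; Nonexpansive mappings; Oracle complexity; Split general system of variational inequalities.

## 1. Introduction

Many inverse problems and equilibrium models ask for a point that satisfies one nonlinear condition while its image under a linear operator satisfies another. In Hilbert spaces, the adjoint operator transfers the second condition to the first space, and the problem becomes a single fixed point equation. This paper determines how much of that theory survives in Banach spaces.

Censor and Elfving [7] introduced the split feasibility problem of finding $z\in C$ with $Dz\in Q$. Byrne [5] solved it by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\eta D^*(I-P_Q)Dx_n\big).$$
Censor and Segal [9] replaced the two sets by fixed point sets, which leads to the problem
$$\text{find } z\in F(T)\ \text{ such that }\ Dz\in F(S). \tag{1.1}$$
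The split variational inequality problem of Censor, Gibali, and Reich [8] can also be written in this form.

In another direction, Ceng, Wang, and Yao [6] studied the general system of variational inequalities, which asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle \lambda Ay^*+x^*-y^*,\,J(x-x^*)\rangle\ge0,& x\in C,\\ \langle \mu Bx^*+y^*-x^*,\,J(x-y^*)\rangle\ge0,& x\in C.\end{cases}\tag{1.2}$$
Here $J$ is the duality mapping, which is the identity in their Hilbert space setting. Siriyan and Kangtunyakarn [23] required in addition that $(Dx^*,Dy^*)$ solve a second such system. This is the split general system of variational inequalities (SGSV). Worapun and Kangtunyakarn [25] recently proposed a Halpern-type method for it and named the extension to Banach spaces as a direction for further work.

Each ingredient of the SGSV already has a Banach space theory. Variational inequalities and systems such as (1.2) are treated with sunny nonexpansive retractions, which produce mappings that are nonexpansive in norm [1, 26]. Split problems are treated with Bregman or metric projections, which produce separating half-spaces [21, 24]. The SGSV requires both at once, but an evaluation of a norm-nonexpansive mapping does not in general supply a half-space. For a single mapping there is no difficulty: Halpern's iteration has residual $O(1/n)$ in every normed space [20], and dimension-dependent bounds are given in [10, 13]. Those results do not involve a linear coupling.

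In this paper, we study (1.1) for nonexpansive $T$ and $S$ on uniformly convex and uniformly smooth spaces, with $\|D\|\le1$ and a solution in the unit ball. We obtain the following results.

1. For every $D$, the optimal worst-case error after $N$ evaluations converges to a geometric constant $\Delta(D)$, with or without randomization (Theorem 3.1).
2. If $D$ acts between $L^p$ spaces and preserves disjointness, then a Halpern-type CQ iteration converges strongly, with a polynomial rate for its residuals (Theorem 3.2).
3. On a nonatomic $L^p$ space with $p\neq2$, these are the only nonzero operators into an $L^r$ space for which any algorithm has worst-case error tending to zero (Theorem 3.3).
4. For compact or Hilbert-valued operators on a nonatomic $L^p$ space, $\Delta(D)$ has an explicit formula (Theorem 3.4).

The lower bounds concern guarantees that are uniform in $T$ and $S$. They do not exclude convergence on each instance separately, which exhaustive search can provide in separable spaces.

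Several tools are classical. The two-valued oscillating sequences are Opial's [18]. Asymptotic centers are due to Edelstein [11], and nonlinear means were used for nonexpansive mappings by Beauzamy and Enflo [3]. Disjointness preserving operators originate in Lamperti's work [16], and the generalized adjoint used below was studied by Koehler [14]. Treating iterated limits as independent sums follows Krivine and Maurey [15], and the oracle model follows Nemirovsky and Yudin [17].

## 2. Preliminaries

Throughout, $X$ and $Y$ are uniformly convex and uniformly smooth real Banach spaces, $B_X$ and $B_Y$ are their closed unit balls, and $D:X\to Y$ is linear with $\|D\|\le1$. The duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It is uniformly continuous on bounded sets.

By uniform convexity, there is a nondecreasing function $\vartheta:(0,1]\to(0,1]$ such that, in both spaces,
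$$\Big\|\frac{w+w'}2\Big\|\le\max\{\|w\|,\|w'\|\}-\vartheta(t)\quad\text{if } \|w\|,\|w'\|\le6,\ \|w-w'\|\ge t. \tag{2.1}$$

An *instance* is a pair of nonexpansive mappings $T:X\to X$ and $S:Y\to Y$ for which (1.1) has a solution in $B_X$. A *deterministic algorithm* knows $X$, $Y$, and $D$. It evaluates $T$ or $S$ at no more than $N$ adaptively chosen points and returns $(x,y)\in X\times Y$. Its other computations are unrestricted. Its error is
$$\operatorname{err}(x,y)=\|x-Tx\|+\|y-Sy\|+\|Dx-y\|.$$
The usual residual $\operatorname{err}(x,Dx)$ is at most $2\operatorname{err}(x,y)$.

Let $e_N(D)$ be the infimum of the worst-case error over these algorithms. A *randomized algorithm* is a random choice of a deterministic one, with measurable error on each instance. The corresponding infimum of the worst-case expected error is $e_N^{\rm ran}(D)\le e_N(D)$.

**Definition 2.1.** A pair $(a,b)\in X\times Y$ is an *$m$-center* if, for all $u_1,\dots,u_m\in B_X$ and $v_1,\dots,v_m\in B_Y$, there is $z\in B_X$ such that
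$$\langle u_i,J(z-a)\rangle\le\frac1m,\qquad \langle v_i,J(Dz-b)\rangle\le\frac1m\qquad(1\le i\le m).$$
Put
$$\Delta_m(D)=\sup\{\|Da-b\|:(a,b)\text{ is an $m$-center}\},\qquad \Delta(D)=\lim_{m\to\infty}\Delta_m(D).$$

The pair $(0,0)$ is always an $m$-center, and $\Delta_m(D)$ is nonincreasing in $m$. Every $m$-center satisfies $\|a\|,\|b\|<4$. Indeed, if $\|a\|\ge4$ and $z\in B_X$, then
$$\langle -a,J(z-a)\rangle\ge\|z-a\|(\|z-a\|-1)>\|a\|,$$
and the same argument applies to $b$.

If $z_n\in B_X$, $J(z_n-a)\rightharpoonup0$, and $J(Dz_n-b)\rightharpoonup0$, then $(a,b)$ is an $m$-center for every $m$. In this situation, $a$ and $b$ are the asymptotic centers of $(z_n)$ and $(Dz_n)$. Thus $\Delta(D)$ is a uniform measure of the failure of $D$ to commute with asymptotic centers. In Hilbert spaces, the tests $v$ and $u=-D^*v$ give $\Delta_m(D)\le2/m$.

**Lemma 2.2.** *For every $\gamma>0$, there is an integer $\ell$ with the following property. If $n\ge\ell$, $m\ge\max\{2^n,4/\gamma\}$, and $(a,b)$ is an $m$-center, then there are $z_1,\dots,z_n\in B_X$ such that, for every set $I$ of $\ell$ indices,*
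$$\Big\|\frac1\ell\sum_{k\in I}J(z_k-a)\Big\|\le\gamma,\qquad\Big\|\frac1\ell\sum_{k\in I}J(Dz_k-b)\Big\|\le\gamma.$$

*Proof.* The duals of $X$ and $Y$ are uniformly smooth. Hence there is $L>0$ such that, in either dual,
$$\|s+f\|\le\|s\|+\langle u,f\rangle+\gamma/4$$
whenever $\|s\|\ge L$, $\|f\|\le5$, and $u$ is the unit vector with $\langle u,s\rangle=\|s\|$.

Choose $z_k$ successively by Definition 2.1. As tests in $X$, use the norming vectors of all nonzero sums $\sum_{i\in I}J(z_i-a)$ with $I\subset\{1,\dots,k-1\}$. Use the analogous tests in $Y$.

Now add the terms of any sum in increasing order of index. A term added to a partial sum of norm at least $L$ increases the norm by at most $\gamma/2$. A sum of $\ell$ terms therefore has norm at most $L+5+\gamma\ell/2$. Take $\ell\ge2(L+5)/\gamma$. □

**Lemma 2.3.** *Let $t_0,\eta\in(0,1]$. There are $a\in X$, $b\in Y$, and a finitely valued random vector $Z\in B_X$ such that $\|Da-b\|\ge\Delta(D)-\eta$ and, for all $t\in[t_0,1]$, $x\in X$, and $y\in Y$,*
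$$\begin{aligned}\|x-a\|\ge t&\ \Longrightarrow\ \mathbb P\{\|Z-x\|<\|Z-a\|+\vartheta(t)/2\}\le\eta,\\ \|y-b\|\ge t&\ \Longrightarrow\ \mathbb P\{\|DZ-y\|<\|DZ-b\|+\vartheta(t)/2\}\le\eta.\end{aligned}$$

*Proof.* Apply Lemma 2.2 with $\gamma=\vartheta(t_0)^2/4$, with $n\ge\ell/\eta$, and with an $m$-center satisfying $\|Da-b\|\ge\Delta(D)-\eta$. Let $Z=z_k$ for a uniformly chosen index $k$.

Given $x$ with $\|x-a\|\ge t$, put $h=t(x-a)/\|x-a\|$. Fewer than $\ell$ indices satisfy $\langle h,J(z_k-a)\rangle>\gamma$. For any other index, $w=z_k-a$ satisfies $\|w-h/2\|^2\ge\|w\|^2-\gamma$. Hence $\|w-h/2\|\ge\|w\|-\vartheta(t)/2$, and (2.1) gives
$$\|w-h\|\ge\|w\|+\vartheta(t)/2.$$
By convexity of $s\mapsto\|w-sh\|$, the same bound holds with $x-a$ in place of $h$. The proof in $Y$ is identical. □

**Lemma 2.4.** *If $\Delta(D)=0$ and $Jz_n\rightharpoonup0$, then $JDz_n\rightharpoonup0$.*

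*Proof.* By scaling, assume that $z_n\in B_X$. Let $\mathcal V$ be a free ultrafilter on $\mathbb N$. The continuous, convex, and coercive function $y\mapsto\lim_{\mathcal V}\frac12\|Dz_n-y\|^2$ has a minimizer $b$. Uniform continuity of $J$ permits differentiation under the limit, so $J(Dz_n-b)$ tends weakly to zero along $\mathcal V$. Thus $(0,b)$ is an $m$-center for all $m$, and $b=0$. Since $\mathcal V$ was arbitrary, the assertion follows. □

All measure spaces below are $\sigma$-finite, and all exponents $p,r$ lie in $(1,\infty)$. Write $j_p(t)=|t|^{p-1}\operatorname{sgn}t$. On $L^p$, we apply $j_p$ pointwise, so that $j_p(x)=\|x\|^{p-2}Jx$ for $x\neq 0$. For bounded sequences, $Jx_n\rightharpoonup0$ is equivalent to $j_p(x_n)\rightharpoonup0$. The operator $D$ *preserves disjointness* if $fg=0$ implies $(Df)(Dg)=0$ almost everywhere.

Let $\Omega$ be nonatomic and $t>0$. Choose sets $A_n$ that are independent under an equivalent probability measure and have probability $\theta_t=t^{p-1}/(1+t^{p-1})$. Put $\xi_n=1_{A_n}-t1_{A_n^c}$. In the weak* topology of $L^\infty$, we have $1_{A_n}\to\theta_t$, and therefore
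$$j_p(\xi_n)\to0,\qquad \xi_n\to\frac{t^{p-1}-t}{1+t^{p-1}},\qquad|\xi_n|^p\to\frac{t^{p-1}+t^p}{1+t^{p-1}}. \tag{2.2}$$
Define
$$\omega_p(t)=\frac{|t^{p-1}-t|}{(1+t^{p-1})^{1-1/p}\,(t^{p-1}+t^p)^{1/p}},\qquad\omega_p=\sup_{t>0}\omega_p(t). \tag{2.3}$$
Then $\omega_p>0$ if and only if $p\ne2$.

**Lemma 2.5.** *If $\xi$ is a finitely valued real random variable with $\mathbb Ej_p(\xi)=0$, then $|\mathbb E\xi|^p\le\omega_p^p\,\mathbb E|\xi|^p$.*

*Proof.* The laws on a given finite set that satisfy the constraint form a polytope. Each vertex is either the point mass at zero or a positive dilation of a law with values $1,-t$ and probabilities $\theta_t,1-\theta_t$. The inequality holds at the vertices by (2.3). Its left side is convex in the law, and its right side is linear. □

**Lemma 2.6.** *Let $U,V$ be independent real random variables with finite $r$-th moments. If $\mathbb Ej_r(U+cV)=0$ for all $c\in\mathbb R$, then $\mathbb EU\cdot\mathbb EV=0$.*

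*Proof.* Assume that $\mathbb EU\ne0$. If $r\ge2$, differentiation at $c=0$ gives $\mathbb E|U|^{r-2}\,\mathbb EV=0$, and we are done.

Let $1<r<2$. Homogeneity and continuity give $\mathbb Ej_r(V+RU)=0$ for all real $R$. For $R>0$, the function
$$K(R)=j_r(1+R)+j_r(1-R)-2$$
is negative and bounded, and it is $O(R^2)$ near zero. Hence, for $0<\alpha<r-1$, the number $C_\alpha=\int_0^\infty K(R)R^{-1-\alpha}\,dR$ is finite and negative. By scaling,
$$\int_0^\infty\big[j_r(v+Ru)+j_r(v-Ru)-2j_r(v)\big]\frac{dR}{R^{1+\alpha}}=C_\alpha|u|^\alpha|v|^{r-1-\alpha}\operatorname{sgn}v.$$
For fixed $u,v$, the integrand has constant sign. Fubini's theorem therefore applies and gives
$$\mathbb E|U|^\alpha\cdot\mathbb E\big(|V|^{r-1-\alpha}\operatorname{sgn}V\big)=0.$$
Thus the function $s\mapsto\mathbb E(|V|^s\operatorname{sgn}V)$, which is holomorphic for $0<\operatorname{Re}s<r$, vanishes on $(0,r-1)$. It follows that it vanishes at $s=1$. □

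We also use two known results.

**Lemma 2.7** (Young measures; see [2]). *Let $\nu$ be a finite measure and let $(y_n)$ be bounded in $L^r(\nu)$. There are a subsequence and a measurable family of probability measures $(\pi_s)$ on $\mathbb R$, with $\iint|y|^r\,d\pi_s\,d\nu<\infty$, such that along this subsequence*
$$\int F(s,y_n(s))\,d\nu\to\iint F(s,y)\,d\pi_s(y)\,d\nu$$
*whenever $F$ is measurable in $s$, continuous in $y$, and $(F(\cdot,y_n))$ is uniformly integrable.*

**Lemma 2.8** ([19, 22]). *Let $W:X\to X$ be nonexpansive with a fixed point. Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then the sequence $x_0=u$, $x_{n+1}=\alpha_nu+(1-\alpha_n)Wx_n$ converges strongly to a fixed point of $W$.*

## 3. The Convergence Theorems

We first identify the best error that can be guaranteed for a given linear operator.

**Theorem 3.1.** *Let $X,Y$ be uniformly convex and uniformly smooth, and let $D:X\to Y$ be linear with $\|D\|\le1$. Then*
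$$\lim_{N\to\infty}e_N(D)=\lim_{N\to\infty}e_N^{\rm ran}(D)=\Delta(D).$$

*Proof.* **Step 1.** We show that $\lim_N e_N(D)\le\Delta(D)$.

Fix $\varepsilon\in(0,1]$ and choose $m$ with $\Delta_m(D)\le\Delta(D)+\varepsilon$. Choose $\tau\in(0,1)$ such that, in both spaces, $\|Jw-Jw'\|\le1/(2m)$ whenever $\|w\|,\|w'\|\le3$ and $\|w-w'\|\le\tau$.

The algorithm explores a tree of pairs level by level, starting from $(0,0)$. At a node $(x,y)$, it evaluates $Tx$ and $Sy$. It returns this node if
$$\|x-Tx\|\le\varepsilon,\qquad\|y-Sy\|\le\varepsilon,\qquad\|Dx-y\|\le\Delta_m(D). \tag{3.1}$$
Otherwise, the node receives the children $(\frac{x+Tx}2,y)$ and $(x,\frac{y+Sy}2)$. If the third inequality fails, then $(x,y)$ is not an $m$-center. In that case, choose tests $u_i,v_i$ that witness this fact, and add the $2m$ children $(x+\tau u_i,y)$ and $(x,y+\tau v_i)$. This choice requires no evaluations.

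Let $z\in B_X$ be a solution, and put $P(x,y)=\|z-x\|^2+\|Dz-y\|^2$. Then $P(0,0)\le2$. Consider a rejected node with $P\le2$.

If the first inequality in (3.1) fails, then (2.1) and $\|z-Tx\|\le\|z-x\|$ show that the first child decreases $P$ by at least $\vartheta(\varepsilon)^2$. The second inequality is treated in the same way. If the third fails, then $z$ violates one of the tests, say $\langle u_i,J(z-x)\rangle>1/m$. Hence
$$\|z-x-\tau u_i\|^2\le\|z-x\|^2-2\tau\langle u_i,J(z-x-\tau u_i)\rangle\le\|z-x\|^2-\frac\tau m.$$
A violated test $v_i$ gives the same decrease.

The search therefore stops at depth at most $2/\min\{\vartheta(\varepsilon)^2,\tau/m\}$. The number of evaluations is bounded independently of the instance, and the error is at most $\Delta(D)+3\varepsilon$.

**Step 2.** We construct a finite random family of difficult problems.

For the lower bound, assume that $\Delta(D)>0$. Then $D\ne0$, since every $m$-center of the zero operator has $\|b\|\le1/m$. Fix a unit vector $e$ with $\rho=\|De\|>0$. Fix also integers $N\ge2$ and $M$, and a small $\eta>0$.

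Choose positive numbers $\sigma_1,\dots,\sigma_{N+1}$ that decrease so rapidly that, with $t_k=\rho\sigma_k/8$,
$$M\sum_i\sigma_i\le\eta,\qquad M\sum_{i>k}\sigma_i\le\min\Big\{t_k,\frac{\vartheta(t_k)}2\Big\},\qquad\sum_{k=1}^N\frac{4M\sigma_{k+1}}{\rho\sigma_k}\le1. \tag{3.2}$$
Take $a,b,Z$ from Lemma 2.3 with $t_0=t_N$. Let $d_1,\dots,d_{N+1}$ be uniform on $\{1,\dots,M\}$ and independent of each other and of $Z$. Put
$$\beta_k=\sum_{i\le k}\sigma_id_i,\qquad\beta=\beta_{N+1},\qquad a^*=a+\beta e,\qquad z^*=Z+\beta e.$$
For $x\in X$, define
$$\chi_k(x)=\min\Big\{1,\Big(2-\frac{4\|x-a-\beta_ke\|}{\rho\sigma_k}\Big)_+\Big\},$$
$$h(x)=\sum_{k=1}^N\sigma_{k+1}d_{k+1}(1-\chi_k(x)),\qquad g(x)=\|x-z^*\|-\|a^*-z^*\|.$$
Both $h$ and $g$ are $1$-Lipschitz, the former by (3.2).

Write $z^*-a^*=\|z^*-a^*\|w$ with $\|w\|=1$. Let $\Gamma(t)=a^*-te$ for $t\ge0$ and $\Gamma(t)=a^*-tw$ for $t\le0$. The curve $\Gamma$ is $1$-Lipschitz. Hence
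$$Tx=\Gamma\big(\min\{h(x),g(x)\}\big)$$
is nonexpansive. Since $h\ge0$, we have $Tz^*=z^*$.

Define $S$ by the same formulas and the same digits $d_i$, replacing $a,e,Z$ by $b,De,DZ$. Then $SDz^*=Dz^*$, and $\|z^*\|\le1+\eta$.

**Step 3.** We show that a typical answer does not involve $Z$.

Fix the digits and a point $x$ with $\chi_N(x)=0$. Let $k$ be the least index with $\chi_k(x)<1$. By (3.2),
$$\|x-a^*\|\ge2t_k-t_k=t_k,\qquad h(x)\le\vartheta(t_k)/2.$$
Lemma 2.3, applied to $x-\beta e$, gives $g(x)\ge h(x)$ with probability at least $1-\eta$. On this event,
$$Tx=a+\Big(\beta_1+\sum_{k=1}^N\sigma_{k+1}d_{k+1}\chi_k(x)\Big)e. \tag{3.3}$$
The analogous statement holds for $S$.

**Step 4.** We show that $e^{\rm ran}_{N-2}(D)\ge\Delta(D)$.

Take a deterministic algorithm with $N-2$ evaluations, and append two evaluations at its output $(x,y)$. Consider a simulated run in which the $n$-th query is answered by (3.3), or by its analogue in $Y$, with the sum restricted to $k<n$. This answer depends only on the query and on $d_1,\dots,d_n$. Hence the $n$-th simulated query $q_n$ depends only on $d_1,\dots,d_{n-1}$.

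Let $n\le k\le N$, and condition on $d_1,\dots,d_{k-1}$. The $M$ possible centers of $\chi_k$ are at mutual distance at least $\rho\sigma_k$. Thus $\chi_k(q_n)>0$ for at most one value of $d_k$. With probability at least $1-N^2/M$, we therefore have $\chi_k(q_n)=0$ for all $n\le k\le N$.

The simulated run is independent of $Z$. By Step 3, all its answers agree with the true answers with probability at least $1-N^2/M-N\eta$. On this event the two runs coincide, and $\|Tx-a\|\le\eta$ and $\|Sy-b\|\le\eta$. Since $\|D\|\le1$,
$$\operatorname{err}(x,y)\ge\|x-a\|+\|y-b\|+\|Dx-y\|-2\eta\ge\Delta(D)-3\eta.$$

Averaging over the random choices of an algorithm preserves the resulting bound on the mean error. Rescaling $T$ and $S$ shows that the optimal error for solutions of norm at most $1+\eta$ is $1+\eta$ times that for the unit ball. Consequently,
$$(1+\eta)\,e_{N-2}^{\rm ran}(D)\ge(1-N^2/M-N\eta)(\Delta(D)-3\eta).$$
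Let $M\to\infty$ and $\eta\to0$. Together with Step 1, this proves the theorem. □

The search in Step 1 may be very large. For disjointness preserving operators, it can be replaced by an explicit iteration.

**Theorem 3.2.** *Let $D:L^p(\Omega)\to L^p(\Sigma)$ preserve disjointness, with $\|D\|\le1$. There is a unique bounded linear operator $D^\sharp:L^p(\Sigma)\to L^p(\Omega)$ such that*
$$\langle D^\sharp v,j_p(x)\rangle=\langle v,j_p(Dx)\rangle\quad\text{for all }v,x. \tag{3.4}$$
*Let $T,S$ be nonexpansive, and suppose that (1.1) has a solution $z$. Given $u$, define $x_0=u$ and*
$$\begin{cases}y_n=x_n-D^\sharp(I-S)Dx_n,\\[2pt] x_{n+1}=\alpha_nu+(1-\alpha_n)\dfrac{Tx_n+y_n}2,\end{cases}\qquad\alpha_n=\frac2{n+2}. \tag{3.5}$$
*Then $(x_n)$ converges strongly to a solution of (1.1). If $\|u-z\|\le1$, then*
$$\|x_n-Tx_n\|+\|Dx_n-SDx_n\|\le C_p\,(n+2)^{-1/\max\{2,p\}},$$
*where $C_p$ depends only on $p$.*

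*Proof.* Put $q=p/(p-1)$ and $s=\max\{2,p\}$.

**Step 1.** We construct $D^\sharp$.

The mapping $\Psi=j_p\circ D\circ j_p^{-1}$ between the $L^q$ spaces is continuous, and $\|\Psi f\|\le\|f\|$. For finitely many disjoint sets $E_k$ of finite measure, the functions $D1_{E_k}$ are disjoint. Therefore
$$\Psi\Big(\sum_k c_k1_{E_k}\Big)=\sum_kc_k\,j_p(D1_{E_k}).$$
Thus $\Psi$ is linear on simple functions, and hence everywhere. Identity (3.4) says exactly that $D^\sharp=\Psi^*$.

**Step 2.** We show that $G=I-D^\sharp(I-S)D$ is nonexpansive.

For all $v,w\in L^p(\Omega)$,
$$\langle v,j_p(w)\rangle-\langle Dv,j_p(Dw)\rangle\le\frac{\|v\|^p-\|Dv\|^p}p+\frac{\|w\|^p-\|Dw\|^p}q. \tag{3.6}$$
Indeed, for simple functions with values $v_k,w_k$ on common sets $E_k$, the left side equals $\sum_kc_kv_kj_p(w_k)$, where $c_k=\|1_{E_k}\|^p-\|D1_{E_k}\|^p\ge0$. Young's inequality gives (3.6), and density extends it to all $v,w$.

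Take $v=x-x'$ and $w=Gx-Gx'$. By (3.4),
$$\|w\|^p=\langle v,j_p(w)\rangle-\langle Dv,j_p(Dw)\rangle+\langle SDx-SDx',j_p(Dw)\rangle.$$
The last term is at most $\|Dv\|^p/p+\|Dw\|^p/q$. Together with (3.6), this gives $\|w\|\le\|v\|$.

**Step 3.** We prove strong convergence.

The modulus of convexity of $L^p$ satisfies $\delta(t)\ge\kappa t^s/2$ for some $\kappa=\kappa(p)>0$ [12]. Thus, for $\|w'\|\le\|w\|\le R$ and $w\ne0$,
$$\langle w-w',j_p(w)\rangle\ge2\|w\|^p\,\delta\Big(\frac{\|w-w'\|}{\|w\|}\Big)\ge\kappa R^{p-s}\|w-w'\|^s.$$
Put $W=(T+G)/2$. Apply this inequality to the pairs $(x-z,Tx-z)$ and $(Dx-Dz,SDx-Dz)$, and use (3.4). For $\|x-z\|\le R$, we obtain
$$2\langle x-Wx,j_p(x-z)\rangle\ge\kappa R^{p-s}\big(\|x-Tx\|^s+\|Dx-SDx\|^s\big). \tag{3.7}$$
Hence $F(W)$ is the solution set of (1.1), and Lemma 2.8 gives strong convergence.

**Step 4.** We estimate the residuals, following the argument of [20].

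If $\|u-z\|\le1$, then $\|x_n-z\|\le1$ and $\|u-Wx_n\|\le2$ for all $n$. The increments $r_n=\|x_{n+1}-x_n\|$ satisfy $r_0=0$ and
$$r_n\le(1-\alpha_n)r_{n-1}+2(\alpha_{n-1}-\alpha_n).$$
Equivalently, $(n+1)(n+2)r_n\le n(n+1)r_{n-1}+4$. Thus $r_n\le4/(n+2)$ and $\|x_n-Wx_n\|\le r_n+2\alpha_n\le8/(n+2)$. Now apply (3.7) with $R=1$. □

The next theorem shows that, on nonatomic spaces with $p\neq2$, no algorithm succeeds uniformly for a larger class of operators between Lebesgue spaces.

**Theorem 3.3.** *Let $\Omega$ be nonatomic, let $p\ne2$, and let $D:L^p(\Omega)\to L^r(\Sigma)$ be linear with $0<\|D\|\le1$. The following statements are equivalent:*

(i) $e_N^{\rm ran}(D)\to0$;

(ii) $\Delta(D)=0$;

(iii) *$r=p$ and $D$ preserves disjointness;*

(iv) $e_N(D)=O(N^{-1/\max\{2,p\}})$.

*Proof.* Theorem 3.1 gives (i)⇒(ii), Theorem 3.2 with $u=0$ gives (iii)⇒(iv), and (iv)⇒(i) is immediate.

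Assume (ii). Take $(\xi_n)$ from (2.2) with $t=2$. Its weak* limit is a constant $\zeta$, and $\zeta\ne0$ because $p\ne2$.

**Step 1.** We show that $D$ preserves disjointness.

Let $fg=0$, and put $y_n=D(f\xi_n)$ and $y'_k=D(g\xi_k)$. For each $c\in\mathbb R$,
$$j_p(f\xi_n+cg\xi_k)=j_p(f)j_p(\xi_n)+j_p(cg)j_p(\xi_k).$$
This tends weakly to zero along every sequence of pairs with $n,k\to\infty$. By Lemma 2.4,
$$j_r(y_n+cy_k')\rightharpoonup0\qquad(n,k\to\infty). \tag{3.8}$$

Fix a set $E\subset\Sigma$ of finite measure. Pass to subsequences of $(y_n)$ and $(y_k')$ with Young measures $(\pi_s)$ and $(\pi'_s)$ on $E$. Their means are the weak limits $\zeta Df(s)$ and $\zeta Dg(s)$.

Test (3.8) against $\varphi\in L^\infty(E)$. Apply Lemma 2.7 first as $k\to\infty$, and then as $n\to\infty$ with
$$F(s,y)=\varphi(s)\int j_r(y+cy')\,d\pi'_s(y').$$
In both limits, the integrands are bounded in $L^{r/(r-1)}$ and are therefore uniformly integrable. Since $\varphi$ is arbitrary,
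$$\iint j_r(y+cy')\,d\pi_s(y)\,d\pi'_s(y')=0$$
for almost every $s\in E$. Outside one null set, this holds for all rational $c$, and by continuity for all real $c$. Lemma 2.6 now gives $\zeta^2Df(s)Dg(s)=0$ almost everywhere on $E$. As $E$ was arbitrary, $(Df)(Dg)=0$.

**Step 2.** We show that $r=p$.

Choose $f$ with $Df\ne0$. The functions $D(f1_{A_n})$ and $D(f1_{A_n^c})$ are disjoint and have sum $Df$. Hence $D(f1_{A_n})=1_{B_n}Df$ for some sets $B_n$. This sequence tends weakly to $\theta_2Df$, so
$$\int_{B_n}|Df|^r\to\theta_2\|Df\|^r.$$
Consequently,
$$\langle Df,j_r(D(f\xi_n))\rangle\to\big(\theta_2-2^{r-1}(1-\theta_2)\big)\|Df\|^r.$$
The limit is zero by Lemma 2.4. Since $\theta_2=2^{p-1}(1-\theta_2)$, we conclude that $r=p$. □

For two large classes of operators, the unavoidable error depends only on $p$ and $\|D\|$.

**Theorem 3.4.** *Let $\Omega$ be nonatomic, let $Y$ be uniformly convex and uniformly smooth, and let $D:L^p(\Omega)\to Y$ be linear with $\|D\|\le1$. If $D$ is compact or $Y$ is a Hilbert space, then*
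$$\Delta(D)=\omega_p\|D\|.$$

*Proof.* **Step 1.** We prove the lower bound.

Let $\|f\|=1$ and $t>0$, and put $z_n=f\xi_n/\|f\xi_n\|$. By (2.2), $Jz_n\rightharpoonup0$ and $z_n\rightharpoonup\zeta f$, where $|\zeta|=\omega_p(t)$. Under either hypothesis, $J(Dz_n-\zeta Df)\rightharpoonup0$. Thus $(0,\zeta Df)$ is an $m$-center for every $m$, and $\Delta(D)\ge\omega_p(t)\|Df\|$. Take the supremum over $t$ and $f$.

**Step 2.** We prove the upper bound.

Given $\gamma>0$, take $\ell$ from Lemma 2.2. Apply that lemma with a large $n$ and with an $m$-center satisfying $\|Da-b\|\ge\Delta(D)-\gamma$. If $n$ is large enough, the pigeonhole principle provides $\ell$ indices for which the numbers $\|z_k-a\|\in[0,5]$ differ by at most $\gamma$. In the compact case, we can also require that the corresponding points $Dz_k$ have diameter at most $\gamma$.

Let $\mathbb E$ denote the average over these indices, and put $\bar z=\mathbb Ez_k$. Below, $o(1)$ refers to $\gamma\to0$.

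If $Y$ is a Hilbert space, then $\|D\bar z-b\|\le\gamma$. If $D$ is compact, uniform continuity of $J$ gives $\|J(D\bar z-b)\|\le\gamma+o(1)$. In both cases,
$$\|D\bar z-b\|=o(1). \tag{3.9}$$

Next, $\|\mathbb Ej_p(z_k-a)\|=o(1)$. To see this, pass to a subsequence along which the nearly equal norms $\|z_k-a\|$ have a common limit. If the limit is zero, the assertion is immediate. Otherwise, it follows from Lemma 2.2 and $j_p(w)=\|w\|^{p-2}Jw$.

Let $c\in L^p(\Omega)$ minimize $\mathbb E\|z_k-c\|^p$. Then $\|c\|\le2$ and $\mathbb Ej_p(z_k-c)=0$ almost everywhere. Hence
$$\mathbb E\big\langle a-c,\ j_p(z_k-c)-j_p(z_k-a)\big\rangle=o(1).$$
By uniform convexity, $j_p$ is uniformly monotone on bounded sets, so $\|a-c\|=o(1)$. Applying Lemma 2.5 pointwise and integrating, we get
$$\|\bar z-c\|^p\le\omega_p^p\,\mathbb E\|z_k-c\|^p\le\omega_p^p\,\mathbb E\|z_k\|^p\le\omega_p^p.$$
Together with (3.9), this gives $\|Da-b\|\le\omega_p\|D\|+o(1)$. □

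## 4. Applications

### 4.1. Split general system of variational inequalities

Let $X=L^p(\Omega)$ and $Y=L^p(\Sigma)$. Let $C\subset X$ and $Q\subset Y$ be nonempty closed convex sets that admit sunny nonexpansive retractions $\Pi_C$ and $\Pi_Q$. By [4], $\Pi_Cw$ is the unique point $x^*\in C$ with $\langle w-x^*,J(x-x^*)\rangle\le0$ for all $x\in C$.

Consider (1.2) with $A,B:C\to X$, together with the corresponding system on $Q$ with operators $\bar A,\bar B:Q\to Y$ and parameters $\alpha,\gamma$. Assume that
$$I-\lambda A,\quad I-\mu B,\quad I-\alpha\bar A,\quad I-\gamma\bar B\quad\text{are nonexpansive}. \tag{4.1}$$
In Hilbert spaces, this follows from the inverse strong monotonicity and step-size assumptions of [23, 25].

On $X\oplus_pX$, define
$$\mathbf T(x,y)=\big(\Pi_C(I-\lambda A)\Pi_Cy,\ \Pi_C(I-\mu B)\Pi_Cx\big).$$
Define $\mathbf S$ on $Y\oplus_pY$ in the same way, and put $\mathbf D=D\oplus D$. Both $\mathbf T$ and $\mathbf S$ are nonexpansive. The solutions of the SGSV are exactly the zeros of
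$$\mathcal R(\mathbf x)=\|\mathbf x-\mathbf T\mathbf x\|+\|\mathbf D\mathbf x-\mathbf S\mathbf D\mathbf x\|.$$

**Theorem 4.1.** *Let $\|D\|\le1$, and consider solvable systems as above that satisfy (4.1).*

(i) *If $D$ preserves disjointness, then (3.5), applied to $\mathbf T,\mathbf S,\mathbf D$, converges strongly to a solution of the SGSV. If the anchor is within distance one of a solution, then $\mathcal R(\mathbf x_n)\le C_p(n+2)^{-1/\max\{2,p\}}$.*

(ii) *If $\Omega$ is nonatomic, $p\ne2$, and $D$ does not preserve disjointness, then every randomized algorithm with a bounded number of evaluations of $A,B,\bar A,\bar B$ has worst-case expected residual at least $\Delta(D)/2>0$. This holds already for $C=X$, $Q=Y$, and systems with a solution in $B_X\times B_X$.*

*Proof.* The product spaces are $L^p$ spaces, and $\mathbf D$ preserves disjointness whenever $D$ does. Thus (i) follows from Theorem 3.2.

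For (ii), take an instance $(T,S)$ with solution $z$, and put $\lambda A=I-T$, $\alpha\bar A=I-S$, and $B=\bar B=0$. Then $(z,z)$ solves the system, and $\mathbf T(x,y)=(Ty,x)$. For $\mathbf x=(x,y)$,
$$\|y-Ty\|\le\|y-x\|+\|x-Ty\|\le2\|\mathbf x-\mathbf T\mathbf x\|.$$
The same estimate holds in $Y$, so $\operatorname{err}(y,Dy)\le2\mathcal R(\mathbf x)$. Apply Theorems 3.1 and 3.3. □

**Remark 4.2.** Restrictions to subsets, multiplication operators, and bounded weighted changes of variables preserve disjointness. Thus (3.5) applies to masking and warping operators of norm at most one. By contrast, when $p\ne2$, even the two-point blur $Dx=\frac12\big(x+x(\cdot+1)\big)$ on $L^p(\mathbb R)$ has $\Delta(D)>0$. For a compact integral operator of norm one on $L^p[0,1]$, the limiting error is exactly $\omega_p$.

### 4.2. Discretized problems

The constant $\omega_p$ also appears in finite dimensions. Give $\mathbb R^d$ the norm $(\frac1d\sum_i|x_i|^p)^{1/p}$, and let $D_dx=\frac1d\sum_ix_i\in\mathbb R$.

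**Theorem 4.3.** *Let $p\ne2$. For every $c\in(0,\omega_p)$, there is $\kappa>0$ such that $e_N(D_d)\ge c$ whenever $N+2\le\kappa d$. Moreover, $e_N(D_d)\to\omega_p$ as $N\to\infty$ and $N/d\to0$.*

*Proof.* Choose $t$ with $\omega_p(t)>c$, and let $S\equiv c$. Run a deterministic algorithm, answering every query to $T$ by zero. Let $x^1,\dots,x^n$ be these queries together with the output $x$, so that $n\le N+1$.

Consider the polytope of all $\pi\in[0,1]^d$ with
$$\sum_i\pi_i=\theta_td,\qquad\sum_ix_i^k\big(\pi_i-(1-\pi_i)t^{p-1}\big)=0\quad(1\le k\le n).$$
It contains the constant vector $\theta_t$. Take a vertex $\pi$, which has at most $n+1$ coordinates outside $\{0,1\}$. Define $w$ by $j_p(w_i)=\pi_i-(1-\pi_i)t^{p-1}$. Then $\langle x^k,Jw\rangle=0$ for all $k$, and
$$\frac{|D_dw|}{\|w\|}=\omega_p(t)+O\Big(\frac{N+2}d\Big),$$
with a constant depending only on $p$ and $t$.

If $\kappa$ is small, some multiple $z$ of $w$ therefore satisfies $\|z\|\le1$ and $D_dz=c$. The mapping $Tv=\langle v,Jz\rangle z/\|z\|^2$ is nonexpansive, fixes $z$, and vanishes at every $x^k$. On this instance, the error equals $\|x\|+|y-c|+|D_dx-y|\ge c$.

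For the upper bound, identify $\mathbb R^d$ with the step functions on $d$ equal subintervals of $[0,1]$. Let $E$ be the conditional expectation onto them, and let $D_\infty x=\int_0^1x$. Apply an algorithm for $D_\infty$ to the instance $(TE,S)$, and replace its output $x$ by $Ex$. This does not increase the error. Hence $e_N(D_d)\le e_N(D_\infty)$, and the right side tends to $\omega_p$ by Theorems 3.1 and 3.4. □

## 5. Numerical Results

The substitution $s=t^{p-1}$ in (2.3) shows that $\omega_p=\omega_{p/(p-1)}$. For $p=4$, put $v=(t-1)^2/t$. Then
$$\omega_4(t)^4=\frac{t(t-1)^4}{(1-t+t^2)^3}=\frac{v^2}{(1+v)^3},$$
which is largest at $v=2$. Thus $\omega_4=(4/27)^{1/4}$. Table 1 lists approximate values obtained from (2.3).

| $p$ | $2$ | $3$ or $3/2$ | $4$ or $4/3$ | $6$ or $6/5$ |
|---|---|---|---|---|
| $\omega_p$ | $0$ | $0.429$ | $0.620$ | $0.785$ |

TABLE 1. Limiting optimal error for a compact operator of norm one on a nonatomic $L^p$ space

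For example, suppose that a nonexpansive mapping of $L^4[0,1]$ has a fixed point in the unit ball with a prescribed integral. If the integral constraint is ignored, Halpern's iteration reduces the residual at the rate $O(1/n)$. If it is included, no bounded number of evaluations guarantees an error below $0.62$ for all such problems.

## 6. Conclusion

For nonexpansive mappings on uniformly convex and uniformly smooth spaces, the limiting worst-case error of a split problem is $\Delta(D)$, and randomization does not reduce it. For operators from a nonatomic $L^p$ space with $p\ne2$ into a Lebesgue space, this yields a dichotomy. Either a Halpern-type CQ iteration solves every instance with a uniform polynomial residual rate, or every algorithm has worst-case error bounded away from zero. Between $L^p$ spaces with the same exponent, the dichotomy also holds for the SGSV under (4.1). It thereby identifies the linear operators for which the extension suggested in [25] is possible in these spaces with a uniform guarantee.

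Two questions remain open here: the classification of operators with $\Delta(D)=0$ on atomic spaces, and the validity of the linear lower bound of Theorem 4.3 for randomized algorithms.
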